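\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\Om}{\Omega}
\newcommand{\g}{\gamma}
\newcommand{\s}{\sigma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\nin}{n_{\rm in}}
\newcommand{\nw}{n_{\rm w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Honeycomb partitions of triangles and hexagons]{On the exact optimality of honeycomb partitions in triangles and hexagons}
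\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $k\ge3$, we prove that there is a unique shortest division of an equilateral triangle into $k(k+1)/2$ equal areas. It is a honeycomb without defects, and its length is $k-1$ times the height of the triangle. We solve in the same way the problem of dividing a regular hexagon into $3k^2-3k+1$ equal areas, and the corresponding problem in a large class of convex polygons fitted to the triangular lattice. Competitors are arbitrary partitions of finite perimeter. The main tool is a version of Hales' hexagonal isoperimetric inequality that stays sharp for cells lying against a wall. It also gives the second term in the asymptotics of the least perimeter for an arbitrary number of chambers.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
The shortest way to divide a planar region into many parts of equal area is expected to look like a honeycomb. On a flat torus of the right shape, Hales' theorem \cite{hales} says that it is exactly one. When a boundary is present, the available results are asymptotic and leave room for a number of defects that grows with the number of parts.

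In this paper we solve the problem exactly for an infinite family of polygons, which includes the equilateral triangle and the regular hexagon. Our main result (Theorem \ref{thm main}) says that, {\it when the number of chambers fits the polygon, the minimizer is unique, its chambers are convex polygons, and every chamber away from the boundary is a hexagon with all its angles equal to $2\pi/3$}. To our knowledge, the problem had not been solved for infinitely many numbers of chambers in any fixed bounded planar domain.

\subsection{Isoperimetric partitions and Hales' theorem}
Let $\Om\subset\R^2$ be a bounded open set with Lipschitz boundary. An {\bf equal-area $N$-partition} of $\Om$ is a family $\E=\{\E(i)\}_{i=1}^N$ of disjoint subsets of $\Om$ of finite perimeter, each of area $|\Om|/N$; see \cite{maggi} for background. The {\bf chambers} $\E(i)$ need not be connected. The perimeter of $\E$ is the length of its interfaces inside $\Om$,
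\[
P(\E)=\frac12\sum_{i=1}^NP(\E(i);\Om)\,.
\]
We write $\psi_\Om(N)$ for the infimum of $P(\E)$, and call $\E$ {\bf isoperimetric} if it attains this value.

Building on the convex case, due to Fejes T\'oth \cite{fejes}, Hales \cite{hales} proved that enclosing and separating $N$ unit areas in the plane takes a length greater than $(12)^{1/4}N$. He also proved that a tiling of a flat torus by regular hexagons is uniquely optimal; see \cite{CM} for its stability. The theorem on the torus does not pass to polygons by reflection, because every mirror line of the honeycomb cuts through cells.

For clusters in the whole plane, Caroccia, DeMason and Maggi \cite{CDM} single out two conjectures. The {\it connectedness conjecture} says that minimizers have simply connected chambers. The {\it honeycomb conjecture} says that large equal-area minimizers locally coincide with honeycombs. Under some structural assumptions, they show that all but ${\rm O}(\sqrt N)$ chambers of a low-energy cluster are connected, have six edges, and are on average close to regular hexagons. Arguments based on Hales' inequality alone stop at this order, even for minimizers. The inequality is not sharp for the chambers along the boundary, and the accumulated slack can pay for $\sqrt N$ defects.

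The same questions arise in a bounded domain, where rigorous solutions have been limited to very few chambers; see Bleicher \cite{bleicher} and, for three chambers in a disk, Ca\~nete and Ritor\'e \cite{CR}. Cox and Flikkema \cite{CF} computed candidates with $N\le42$ in the disk and in several regular polygons. Their computations point to defect-free minimizers in the triangle when $N$ is a triangular number, and in the hexagon when $N$ is a centered hexagonal number.

\subsection{Lattice containers and main results}
A {\bf container} is an open convex polygon whose angles are all equal to $\pi/3$ ({\bf acute corners}) or to $2\pi/3$ ({\bf obtuse corners}). Let $\Lambda$ be the triangular lattice generated by $(2,0)$ and $(1,\sqrt3)$, and set
\[
A_0=2\sqrt3\,,\qquad h=\frac{\sqrt3}2\,.
\]
Thus $A_0$ is the area of the Voronoi hexagons of $\Lambda$, and $h$ is half the distance between consecutive rows of $\Lambda$.

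By a {\bf lattice polygon} we mean a closed convex polygon $Q$ with vertices in $\Lambda$, each of whose sides is parallel to a shortest vector of $\Lambda$ and contains at least three points of $\Lambda$. Moving every side of $Q$ outwards by $h$ produces a container $\Om_Q$. We set $N_Q=\#(Q\cap\Lambda)$.

A {\bf honeycomb partition} of $\Om_Q$ is an edge-to-edge tiling by convex polygons $\HH(x)$, $x\in Q\cap\Lambda$, such that:
\begin{enumerate}
\item[(H1)] $\HH(x)$ and $\HH(x')$ share an edge if and only if $|x-x'|=2$, and then the outer normal to $\HH(x)$ along that edge is $(x'-x)/2$;
\item[(H2)] $\HH(x)$ meets a side of $\Om_Q$ if and only if $x$ lies on the corresponding side of $Q$.
\end{enumerate}

\begin{theorem}[Exact optimality of honeycomb partitions]\label{thm main}
Let $Q$ be a lattice polygon. Up to null sets and relabeling, $\Om_Q$ has exactly one isoperimetric equal-area $N_Q$-partition. It is a honeycomb partition $\HH$, and
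\begin{equation}\label{value}
\psi_{\Om_Q}(N_Q)=|\Om_Q|-\frac{\sqrt3}4\,P(\Om_Q)\,.
\end{equation}
Moreover, its hexagonal chambers satisfy
\begin{equation}\label{regular}
\sum_{x\in\Lambda\cap{\rm int}\,Q}\bigg(\frac{P(\HH(x))}{\sqrt{|\HH(x)|}}-2\,(12)^{1/4}\bigg)<\frac1{100}\,.
\end{equation}
\end{theorem}

If $Q$ is an equilateral triangle or a regular hexagon with $k$ lattice points on each side, then $\Om_Q$ has the same shape, with side $2k+1$ or $2k-1$ respectively. Scaling gives the following statement.

\begin{corollary}\label{cor}
Let $k\ge3$. The shortest division of an equilateral triangle of side $\ell$ into $k(k+1)/2$ equal areas has length $(k-1)\sqrt3\,\ell/2$. The shortest division of a regular hexagon of side $\ell$ into $3k^2-3k+1$ equal areas has length $3\sqrt3\,(k-1)\,\ell$. In both cases the minimizer is unique and is a honeycomb partition.
\end{corollary}

For an arbitrary number of chambers we obtain the exact boundary term.

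\begin{theorem}[The boundary term]\label{thm allN}
Let $\Om$ be a container of unit area whose shortest side has length $\ell$. If $\ell\sqrt N\ge4$, then
\begin{equation}\label{lower}
\psi_\Om(N)\ge(12)^{1/4}\sqrt N-\frac{\sqrt3}4\,P(\Om)-\frac1{4\sqrt N}\,.
\end{equation}
Moreover, $\psi_\Om(N)-(12)^{1/4}\sqrt N\to-(\sqrt3/4)\,P(\Om)$ as $N\to\infty$.
\end{theorem}

\begin{remark}
Theorem \ref{thm main} proves, in these containers and with no exceptional chambers, the analogues of both conjectures of \cite{CDM}. The terms in \eqref{regular} are non-negative and vanish only for regular hexagons, so the total deviation from regularity is bounded independently of $N_Q$. We make no claim on the conjectures for free clusters in the plane, and the case $k=2$ of Corollary \ref{cor} is not treated.
\end{remark}

\subsection{A boundary version of Hales' inequality and strategy of proof}\label{sec strategy}
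Hales' proof rests on an inequality for a single cell, whose correction terms cancel when summed over all cells. In our units it reads $L+\s+a'(n-6)\ge2\min\{A,A_0\}$. Here $L$, $A$ and $n$ are the perimeter, the area (assumed not too small) and the number of edges of the cell, $a'$ is a constant, and $\s$ is the sum of the truncated signed areas between the edges and their chords. We need an inequality of this kind that is also sharp at the boundary.

A {\bf cell boundary} in a container $\Om$ is a positively oriented, piecewise $C^1$ Jordan curve $\g\subset\overline\Om$, divided by finitely many vertices (at least two) into {\bf walls} and {\bf edges}. Walls are segments of $\pa\Om$, and edges are arcs whose interior points lie in $\Om$. Each vertex $v$ must be of one of the following kinds, and carries a weight $\omega_v$:
\begin{itemize}
\item an {\bf inner vertex} lies in $\Om$ and joins two edges; $\omega_v=1$;
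\item a {\bf wall vertex} joins an edge and a wall, and is not a corner of $\Om$; $\omega_v=3/2$;
\item a {\bf corner} of $\Om$ joins two walls; $\omega_v=1$ if it is obtuse, and $\omega_v=2$ if it is acute.
\end{itemize}
Let $\nin$, $\nw$, $q$ and $p$ be the numbers of inner vertices, wall vertices, obtuse corners and acute corners of $\g$. Since $\nw$ is even,
\[
n=\sum_v\omega_v=\nin+\frac32\,\nw+q+2p
\]
is an integer. The {\bf weighted length} $X(\g)$ is the length of the edges plus $h$ times the length of the walls. Replacing each edge by its chord gives a closed, possibly self-intersecting polygon $\Pi$. We write $A(\cdot)$ for the signed area of a closed curve, and set
\[
\s(\g)=A(\g)-A(\Pi)\,.
\]
This is the sum of the signed areas between the edges and their chords.

By convexity of $\Om$, at a wall vertex $v$ the polygon $\Pi$ turns by an angle $\pi/2+s_v$, with $|s_v|\le\pi/2$. We define
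\[
T_v=-\frac5{24}\,\max\Big\{-\frac15,\min\Big\{s_v,\frac15\Big\}\Big\}\,,
\]
so that $|T_v|\le1/24$, and we put $T_v=0$ at all other vertices. Finally we set
\begin{equation}\label{Delta}
\Delta(\g)=a\,(n-6)+b\,(q-p)+\sum_vT_v\,,
\end{equation}
where
\[
a=\frac{2\pi}9-\frac1{\sqrt3}=0.12078\ldots,\qquad b=\frac{\sqrt3}{12}=0.14433\ldots
\]
A container is {\bf wide} if non-adjacent sides are at distance at least $5$, and each acute corner is at distance at least $6$ from every side not containing it.

\begin{theorem}[A boundary Hales inequality]\label{thm cell}
Let $\g$ be a cell boundary in a wide container, and let $0<m\le\min\{A(\g),A_0\}$. Assume that every edge of $\g$ has length at most $m$. Then
\begin{equation}\label{cell ineq}
\de(\g,m):=X(\g)+\s(\g)+\Delta(\g)-2m\ \ge\ -0.004\,(q+2p)\,.
\end{equation}
If in addition $n\le5$, or $\g$ meets at least three sides of the container, then $\de(\g,m)\ge0.03$.
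\end{theorem}

The constants in \eqref{Delta} come from four convex polygons, which we call {\bf model cells}. Each has a center, at distance $1$ from the lines containing its edges and at distance $h$ from those containing its walls, and it turns by $\omega_v\pi/3$ at each vertex $v$. They are:
\begin{itemize}
\item the regular hexagon, of area $A_0$;
\item a pentagon with one wall, of area $A_0$;
\item a pentagon with two walls meeting at an obtuse corner, of area $A_0-b$;
\item a quadrilateral with two walls meeting at an acute corner, of area $A_0+b$.
\end{itemize}
Their weighted length is twice their area, so the first two give equality in \eqref{cell ineq} with $m=A_0$.

\begin{remark}
The pentagon with one wall is not a critical point of the weighted length at fixed area: tilting the two edges that touch the wall produces a gain of first order. The terms $T_v$ compensate for this gain. They cost nothing in a partition, because the two cells at a wall vertex have opposite values of $s_v$.
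\end{remark}

The corners of a container have total weight $6$. Summing \eqref{cell ineq} over a partition therefore loses at most $0.024$, whatever the number of cells, whereas a single cell with $n\le5$ costs at least $0.03$. Together with Euler's formula, this forces a minimizer to have the combinatorics of a honeycomb. A paired calibration in the sense of Lawlor and Morgan \cite{LM}, combined with Minkowski's mixed area inequality, then identifies it.

The merging of cells in Section \ref{sec main}, the term $\s$, and the use of Dido's inequality and of reflected edges in Section \ref{sec two} come from \cite{hales}; see \cite[Section 5]{CDM} for a detailed account. Hales' inequality itself is not used.

\subsection{Organization of the paper}
Section \ref{sec main} derives Theorem \ref{thm main} and the bound \eqref{lower} from Theorem \ref{thm cell}. Section \ref{sec polygons} contains a lemma on polygons with prescribed directions. Theorem \ref{thm cell} is proved in Section \ref{sec one}, which deals with the polygon $\Pi$, and Section \ref{sec two}, which accounts for curved edges. Appendix \ref{app} gives the upper bound needed in Theorem \ref{thm allN}. All the decimal constants are values of explicit elementary expressions.

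\section{From the boundary Hales inequality to the main theorems}\label{sec main}

We use two classical inequalities; see \cite{maggi,schneider}. Let $S_W$ be the support function of a compact convex set $W$. {\it Wulff's inequality} states that, if $0\in W$ and $\g$ is a closed piecewise $C^1$ curve with $A(\g)\ge0$ and right-hand unit normal $\nu$, then
\begin{equation}\label{wulff}
\int_\g S_W(\nu)\,ds\ge2\sqrt{|W|\,A(\g)}\,.
\end{equation}
(For a curve that is not simple, apply the usual inequality to the superlevel sets of the winding number.) {\it Minkowski's inequality} states that the mixed area $V(\Om,\Om')=\frac12\int_{\pa\Om}S_{\Om'}(\nu)\,ds$ of two convex polygons is at least $\sqrt{|\Om||\Om'|}$, with equality only if they are homothetic.

\subsection{Networks and calibrations}
A {\bf network} $\G$ in a container $\Om$ is a finite embedded graph with piecewise $C^1$ edges, whose interiors lie in $\Om$. We require that:
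\begin{itemize}
\item vertices in $\Om$ have degree three;
\item vertices on $\pa\Om$ have degree one and are not corners;
\item every edge separates two different {\bf faces}, that is, components of $\Om\setminus\G$.
\end{itemize}
Closed edges without vertices are allowed. We write $P(\G)$ for the length of $\G$.

A {\bf model tiling} is an edge-to-edge tiling of a container $\Om'$ by model cells, whose walls make up $\pa\Om'$. Let $\Om$ and $\Om'$ have the same outer normals. We say that a network in $\Om$ is {\bf modeled} on the tiling if an orientation preserving homeomorphism $\overline\Om\to\overline{\Om'}$ takes its faces to the model cells, and takes each side to the side with the same normal.

\begin{lemma}\label{lem calibration}
Let $\G$ be modeled on a tiling of $\Om'$, and let $x_i$ be the center of the cell corresponding to the face $F_i$. Then
\begin{equation}\label{calibration}
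2P(\G)+h\,P(\Om)=2V(\Om,\Om')+\mathcal R(\G)\,,\qquad
\mathcal R(\G)=\frac14\sum_{i<k}\int_{\pa F_i\cap\pa F_k}|x_k-x_i-2\nu_i|^2\,ds\,,
\end{equation}
where $\nu_i$ is the outer normal to $F_i$.
\end{lemma}

\begin{proof}
On $\pa F_i\cap\pa\Om$ we have $x_i\cdot\nu_i=S_{\Om'}(\nu_i)-h$. Summing the identities $\int_{\pa F_i}x_i\cdot\nu_i=0$ gives
\[
\sum_{i<k}\int_{\pa F_i\cap\pa F_k}(x_k-x_i)\cdot\nu_i\,ds=2V(\Om,\Om')-h\,P(\Om)\,.
\]
Adjacent cells have $|x_k-x_i|=2$, so the integrand equals $2-|x_k-x_i-2\nu_i|^2/4$.
\end{proof}

For a container $\Om$ with $p_\Om$ acute and $q_\Om$ obtuse corners we have $2p_\Om+q_\Om=6$. We set
\[
B=b\,(p_\Om-q_\Om)\in[-6b,3b]\,.
\]
A model tiling with $N'$ cells of a container with the same angles has area $N'A_0+B$.

\subsection{The honeycomb partition}
The container $\Om_Q$ has a model tiling $\{W(x)\}$ with centers $x\in Q\cap\Lambda$. To obtain it, cut each lattice triangle in $Q$ into three kites, and cut $\Om_Q\setminus Q$ along the perpendicular bisectors of the lattice segments in $\pa Q$. The areas of the corner cells differ from $A_0$, and we correct this by translating the edges. The result is a power diagram with prescribed areas, as in \cite{AHA}. What has to be shown is that no side collapses.

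\begin{proposition}\label{prop existence}
The container $\Om_Q$ has an equal-area honeycomb partition $\HH$, modeled on $\{W(x)\}$. It satisfies \eqref{regular} and $P(\HH)=|\Om_Q|-(h/2)P(\Om_Q)$.
\end{proposition}

\begin{proof}
Given numbers $\phi=(\phi_x)$ with zero sum, consider the affine functions $z\mapsto x\cdot z-|x|^2/2+2\phi_x$. If $|x-x'|=2$, the functions of $x$ and $x'$ agree on the line between $W(x)$ and $W(x')$, translated towards $x'$ by $\phi_x-\phi_{x'}$. The three lines at an inner vertex remain concurrent. Keeping $\pa\Om_Q$ fixed, we obtain closed polygons $H_\phi(x)$ whose signed side lengths are affine in $\phi$.

Let $U\ni0$ be the open set on which all these lengths are positive. For $\phi\in U$ the polygons are convex and their oriented boundaries add up to $\pa\Om_Q$, so they form a honeycomb partition. The set $U$ is bounded, because each of the lines must meet $\Om_Q$. The differential of $\phi\mapsto(A_x)=(|H_\phi(x)|)$ is the Laplacian of a connected graph with positive weights. Hence this map is a local diffeomorphism from $U$ into the hyperplane $\{\sum A_x=|\Om_Q|\}$.

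Let $w_x=|W(x)|$, and let $X_x$ be the weighted length of $\pa H_\phi(x)$. In \eqref{calibration} we have $\mathcal R=0$, so $\sum X_x=2|\Om_Q|=\sum(w_x+A_x)$. Therefore, for $\phi\in\overline U$,
\begin{equation}\label{apriori}
\sum_x\big(X_x-2\sqrt{w_xA_x}\big)=\sum_x\big(\sqrt{w_x}-\sqrt{A_x}\big)^2\,.
\end{equation}
Each term on the left is non-negative, by \eqref{wulff} with $W=W(x)-x$.

Let $\bar A=|\Om_Q|/N_Q$ be the mean of the $w_x$, and suppose that
\begin{equation}\label{path}
A_x=(1-t)\,w_x+t\,\bar A\qquad\mbox{for all }x\,,
\end{equation}
for some $\phi\in\overline U$ and $t\in[0,1]$. All these areas lie in $[3.31,3.61]$. The right-hand side of \eqref{apriori} is then at most
\[
\frac1{13.2}\sum_x(w_x-\bar A)^2\le\frac1{13.2}\sum_x(w_x-A_0)^2\le\frac{6b^2}{13.2}<\frac1{100}\,.
\]
Suppose that a side of $H_\phi(x)$ has length zero, and attach an equilateral triangle to the corresponding side of $W(x)$. Model cells have sides of length at least $2/\sqrt3$ and turning angles at least $\pi/3$. So the enlarged set is convex, has area at least $w_x+1/\sqrt3$, and has the same support function at the other normals. By \eqref{wulff}, $X_x-2\sqrt{w_xA_x}>1/2$, which is impossible. Thus $\phi\in U$.

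The set of $t\in[0,1]$ for which \eqref{path} has a solution in $U$ is therefore open and closed, and it contains $0$. The solution for $t=1$ is $\HH$. Its perimeter is given by \eqref{calibration}, and \eqref{regular} follows on dividing \eqref{apriori} by $\sqrt{\bar A}$.
\end{proof}

\subsection{Reduced networks}
For a face $F$ let $m(F)=\min\{|F|,A_0\}$. The {\bf deficit} of a network in $\Om$ is
\[
\D(\G)=2P(\G)+h\,P(\Om)-B-2\sum_Fm(F)\,.
\]
We call $\G$ {\bf reduced} if every edge of every face $F$ has length at most $m(F)$.

Suppose that an edge between $F$ and $F'$ is longer than $m(F)$. Delete all the edges between these two faces, and erase their endpoints as vertices. This gives a network with fewer faces. Its length has decreased by more than $m(F)$, while $\sum m$ has decreased by at most $m(F)$. Hence, as in \cite[Remark 2.7]{hales}, {\it every network contains a reduced network whose deficit is no larger}.

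\begin{proposition}\label{prop gap}
Let $\G$ be a reduced network in a wide container. Then $\D(\G)\ge-0.024$. If $\D(\G)<0.006$, then $\G$ is modeled on a model tiling.
\end{proposition}

\begin{proof}
{\it Step one}: We sum \eqref{cell ineq}. No edge is a closed curve, since it would enclose an adjacent face $F$ and have length at least $2\sqrt{\pi m(F)}>m(F)$. The faces at a vertex are all different, so the boundary of a face $F$ is a disjoint union of Jordan curves. The outer one is a cell boundary $\g_F$, and Theorem \ref{thm cell} applies to it with $m=m(F)$. The others, which we call holes, lie in $\Om$. We orient them clockwise and define their length $L$, and $\s$ and $n$, as before.

Let $V$ be the number of vertices of $\G$. By Euler's formula, the number of faces minus the number of holes is $1+V/2$. The sum of $n$ over all boundary curves is $3V+6$. Hence
\begin{equation}\label{euler}
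\sum_F\big(n(\g_F)-6\big)+\sum_{\rm holes}(n+6)=0\,.
\end{equation}
The terms $\s$ cancel edge by edge, and the terms $T_v$ cancel vertex by vertex. It follows that
\[
\D(\G)=\sum_F\de(\g_F,m(F))+\sum_{\rm holes}\big(L+\s+a\,(n+6)\big)\,.
\]
By Dido's inequality, an edge of length $\ell\le A_0$ bounds with its chord a signed area of modulus at most $\ell^2/(2\pi)\le\ell$. So each hole contributes at least $6a$, and Theorem \ref{thm cell} gives $\D(\G)\ge-0.024$.

If $\D(\G)<0.006$, then there are no holes, no face meets three sides, and no face has $n\le5$. By \eqref{euler}, every face has $n=6$.

\medskip

\noindent{\it Step two}: We construct the tiling. A face that meets at most two sides has at most one corner. If it has $n=6$, then either its cyclic sequence of vertices is that of a model cell, or it has four wall vertices and no others.

A face of the last kind has two edges with both ends on $\pa\Om$, and model cells have no such edges. Its two neighbors are thus of the same kind. Each of these edges disconnects $\Om$, so by crossing them in turn we would find infinitely many faces. Hence the last kind does not occur.

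Replace each face by its model cell, and glue the cells as the faces are glued. This is possible because the length of an edge of a model cell depends only on the kinds of its endpoints. We obtain a flat disk, with total angle $2\pi$ at inner vertices, angle $\pi$ at wall vertices, and the same corner angles as $\Om$.

Develop this disk in the plane. Its boundary goes to a closed polygon with the turning angles of $\Om$, that is, once around a container $\Om'$. The developing map preserves orientation, so by counting degrees the cells tile $\Om'$. After a rotation, corresponding sides of $\Om$ and $\Om'$ have the same normals.
\end{proof}

\begin{lemma}\label{lem approx}
Let $\E$ be an equal-area $N$-partition of a container $\Om$ of area $NA_0$. There are partitions $\E_j\to\E$ in $L^1$, networks $\G_j'$ with $P(\G_j')\to P(\E)$, and reduced networks $\G_j\subset\G_j'$, such that the interfaces of $\E_j$ lie in $\G_j'$ and
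\begin{equation}\label{limsup}
\limsup_{j\to\infty}\D(\G_j)\le2P(\E)+h\,P(\Om)-B-2NA_0\,.
\end{equation}
\end{lemma}

\begin{proof}
By \cite{BCG}, a finite partition of a bounded Lipschitz domain into sets of finite perimeter is an $L^1$-limit of polygonal partitions with converging perimeters. The interfaces of a polygonal partition fail to be a network at finitely many points at most. Around each of them, erase the interfaces in a very small disk, add the part of its boundary circle that lies in $\Om$, and assign the new face to any chamber. This defines $\E_j$ and $\G_j'$.

For $\G_j'$ we have $\sum_Fm(F)\ge\sum_i\min\{|\E_j(i)|,A_0\}\to NA_0$. Reducing $\G_j'$ gives $\G_j$.
\end{proof}

\subsection{Conclusion}
To check that a container is wide we use two observations.
\begin{itemize}
\item Two non-adjacent sides are either parallel, or joined by a side with two obtuse corners.
\item A side not containing an acute corner $z$ is either orthogonal to the bisector at $z$, or joined to $z$ by a side whose other corner is obtuse.
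\end{itemize}
In both second alternatives, the distance in question is the length of the joining side.

\begin{proof}[Proof of Theorem \ref{thm main}]
Let $N=N_Q\ge6$. Let $\Om$ be the dilate of $\Om_Q$ with area $NA_0$, and dilate the partition $\HH$ of Proposition \ref{prop existence} accordingly. It suffices to prove that every equal-area $N$-partition $\E$ of $\Om$ with $P(\E)\le P(\HH)$ coincides with $\HH$.

\medskip

\noindent{\it Step one}: We check that $\Om$ is wide. If it is a triangle, its area is at least $6A_0$, so its height is at least $6$. Otherwise $B\le0$, so $|\Om|\ge NA_0+B=|\Om_Q|$, and it is enough to consider $\Om_Q$. Its sides have length at least $5$, and at least $6$ if they end at an acute corner. Parallel sides are at distance at least $3\sqrt3$. An acute corner is at distance at least $7\sqrt3/2>6$ from a side orthogonal to its bisector.

\medskip

\noindent{\it Step two}: We determine the combinatorics. Define
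\[
f(x)=2\sqrt{|\Om|\,(x+B)}-B-2\min\{x,|\Om|\}\,,\qquad x\ge A_0\,.
\]
By \eqref{calibration},
\[
\D(\HH)=f(NA_0)=-\big(\sqrt{|\Om_Q|}-\sqrt{|\Om|}\big)^2\le0\,.
\]
The networks of Lemma \ref{lem approx} satisfy $\limsup\D(\G_j)\le\D(\HH)$. By Proposition \ref{prop gap}, for large $j$ the network $\G_j$ is modeled on a tiling of a container $\Om_j$ by $N_j$ cells. By \eqref{calibration} and Minkowski's inequality,
\begin{equation}\label{chain}
\D(\G_j)=2V(\Om,\Om_j)-B-2\sum_Fm(F)+\mathcal R(\G_j)\ge f(N_jA_0)\,.
\end{equation}
The function $f$ is concave on $[A_0,NA_0]$, is positive at $A_0$, and is strictly increasing on $[NA_0,\infty)$. Hence $N_j=N$ for large $j$.

Up to translations there are finitely many model tilings with $N$ cells and the given normals, so along a subsequence the tiling does not depend on $j$. By \eqref{chain}, equality holds in Minkowski's inequality. Since $|\Om_j|=|\Om_Q|$, we may assume that $\Om_j=\Om_Q$. Moreover,
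\begin{equation}\label{limits}
\mathcal R(\G_j)\to0\,,\qquad\sum_Fm(F)\to NA_0\,.
\end{equation}
The center of a corner cell is a vertex of $Q$, and adjacent centers differ by vectors of $\Lambda$. The $N$ centers are therefore the points of $\Lambda\cap\Om_Q=\Lambda\cap Q$.

\medskip

\noindent{\it Step three}: We pass to the limit. Let $u_j:\Om\to\Lambda\cap Q$ send each face of $\G_j$ to its center, and define $u_\HH$ in the same way. Along a subsequence, $u_j\to u$ in $L^1$. By \eqref{limits}, $u$ takes each value on a set of area $A_0$.

The measure $Du_j$ is carried by $\G_j$, with density $(x_k-x_i)\otimes\nu_i$. By \eqref{limits}, it differs by ${\rm o}(1)$ in total variation from the measure with density $2\,\nu_i\otimes\nu_i$. Thus $Du$ is symmetric and non-negative, and $u$ is the gradient of a convex function on $\Om$. So is $u_\HH$. Two gradients of convex functions that push the Lebesgue measure on $\Om$ to the same measure agree almost everywhere \cite{brenier,mccann}. Hence $u=u_\HH$.

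The common refinement of $\E_j$ and of the faces of $\G_j$ has its interfaces in $\G_j'$. By lower semicontinuity, the common refinement of $\E$ and $\HH$ has perimeter at most $P(\E)\le P(\HH)$. It follows that $\E$ has no perimeter in the interior of any chamber of $\HH$. Each chamber of $\HH$ is thus contained in a chamber of $\E$, and the two have the same area.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Let $R=\sqrt{NA_0}=(12)^{1/4}\sqrt N$. The sides of $R\,\Om$ are longer than $7$, so $R\,\Om$ is wide. By Lemma \ref{lem approx} and Proposition \ref{prop gap},
\[
2R\,\psi_\Om(N)+hR\,P(\Om)-2R^2\ge B-0.024>-0.9\,.
\]
Dividing by $2R$ gives \eqref{lower}.
\end{proof}

\section{Polygons with prescribed directions}\label{sec polygons}

A classical theorem of Lhuilier states that, among convex polygons with given side directions, those circumscribed about a circle have the best isoperimetric ratio. We need a weighted version for immersed polygons that remembers the order of the sides, since $T_v$ depends on which edge is next to a wall.

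\begin{lemma}\label{lem lhuilier}
Let $\Pi$ be a closed polygon with $A(\Pi)>0$. Let its sides have, in cyclic order, lengths $\ell_i$, unit directions $\tau_i$ and right-hand normals $\nu_i$, and fix weights $\rho_i>0$. Then there is a closed polygon $\Pi^*$ with sides $\ell_i^*\tau_i$, $\ell_i^*\ge0$, in the same order, such that every side with $\ell_i^*>0$ lies on the line $\{z\cdot\nu_i=\rho_i\}$, and
\[
\Big(\sum_i\rho_i\ell_i\Big)^2\ge4\,A(\Pi^*)\,A(\Pi)\,,\qquad A(\Pi^*)>0\,.
\]
\end{lemma}

\begin{proof}
Maximize the signed area $\frac12\sum_{i<k}l_il_k\,\tau_i\times\tau_k$ on the compact set
\[
\Big\{l:\ l_i\ge0\,,\ \sum_il_i\tau_i=0\,,\ \sum_i\rho_il_i=1\Big\}\,.
\]
The maximum $\alpha$ is positive, and $A(\Pi)\le\alpha\,(\sum\rho_i\ell_i)^2$. With $z_i=\sum_{k\le i}l_k\tau_k$, the derivative of the area with respect to $l_i$ is $z_i\cdot\nu_i$. The constraints are linear, so at a maximum point there are multipliers $r\in\R$ and $o\in\R^2$ such that
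\[
(z_i-o)\cdot\nu_i=r\rho_i\qquad\mbox{whenever }l_i>0\,.
\]
Multiplying by $l_i$ and summing gives $r=2\alpha$. The polygon $\Pi^*$ with vertices $(z_i-o)/r$ has area $1/(4\alpha)$, and has the required properties.
\end{proof}

We call a side of $\Pi^*$ {\bf collapsed} if $\ell_i^*=0$. Any other side is parametrized by
\[
\rho_i\,(\nu_i+\tan\varphi\;\tau_i)\,,\qquad-u^-\le\varphi\le u^+\,,
\]
where the {\bf half-angles} $u^\pm\in(-\pi/2,\pi/2)$ satisfy $u^-+u^+>0$. We attach $u^-$ to the initial point of the side and $u^+$ to its final point. Three facts follow directly.
\begin{enumerate}
\item[(P1)] The side contributes $\rho_i^2(\tan u^-+\tan u^+)/2$ to $A(\Pi^*)$.
\item[(P2)] The sum of all the half-angles is a positive multiple of $2\pi$.
\item[(P3)] Let two non-collapsed sides, with weights $\rho$ and $\rho'$, be consecutive once collapsed sides are ignored. If $u$ and $u'$ are their half-angles at the common point, then $\rho\sec u=\rho'\sec u'$, and $u+u'$ equals the angle from the first normal to the second, modulo $2\pi$.
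\end{enumerate}

\section{Proof of the boundary Hales inequality, part one}\label{sec one}

Given a cell boundary $\g$, let $K$ be the weighted length of $\Pi$, in which chords have weight $1$ and walls have weight $h$.

\begin{proposition}\label{prop polygon}
Let $\g$ be a cell boundary meeting at most two sides of the container. There is $w>0$ such that $K^2\ge4wA(\Pi)$ and such that $\Gamma=w-A_0+\Delta(\g)$ satisfies
\begin{align}
\Gamma&\ge6\sum_vT_v^2\,,\label{Ga}\\
\Gamma&\ge\frac\pi{90}\,(n-6)-0.0016\,(\nin+\nw)-0.057\,p\,,\label{Gb}\\
\Gamma&\ge\frac{5\pi}{72}\,(6-n)-0.0441\,\nin-\frac{\nw}{24}\,.\label{Gc}
\end{align}
\end{proposition}

\begin{proof}
If $A(\Pi)\le0$, any large $w$ will do. Otherwise we apply Lemma \ref{lem lhuilier} with weights $1$ and $h$, and take $w=A(\Pi^*)$. Sides and vertices of $\Pi^*$ are named after those of $\g$. Note that $\g$ has at most one corner. We fix $\la\in\{19/30,\,2/3,\,7/8\}$.

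\medskip

\noindent{\it Step one}: We distribute $w$ among the vertices. For $\rho\in\{1,h\}$ consider the odd function
\[
E_\rho(u)=\frac{\rho^2}2\tan u-\la\,u\,.
\]
It is convex on $[0,\pi/2)$, where its minimum is $-c_\rho$, with
\[
c_\rho=\la\arctan\xi-\frac{\rho^2}2\,\xi\,,\qquad\xi=\sqrt{2\la/\rho^2-1}\,.
\]
Let $\hat E_\rho$ be the truncation of $E_\rho$ to $[-c_\rho,c_\rho]$. We claim that
\begin{equation}\label{trunc}
E_\rho(u)+E_\rho(u')\ge\hat E_\rho(u)+\hat E_\rho(u')\qquad\mbox{if }u+u'\ge0\,.
\end{equation}
This is clear unless one of the values, say $E_\rho(u)$, is less than $-c_\rho$. In that case $u<0$ and $E_\rho(-u)>c_\rho$, so $E_\rho(u')\ge E_\rho(-u)$ by convexity. The left-hand side of \eqref{trunc} is then non-negative and the right-hand side is zero.

Each side of $\Pi^*$ gives a {\bf share} to each of its endpoints. A non-collapsed side of weight $\rho$ gives $\hat E_\rho(u)$ to the endpoint with half-angle $u$. For collapsed sides, we rank inner vertices below wall vertices, and wall vertices below corners. A collapsed side gives $c_1$ to its higher endpoint and $-c_1$ to its lower endpoint, or $0$ to both if they have the same rank. Since $c_1<c_h$, a share is always at least $-c_1$ if it comes from an edge, and at least $-c_h$ if it comes from a wall.

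Let $\theta_v$ be the sum of the two shares received by $v$. By (P1), (P2) and \eqref{trunc},
\[
w\ge2\pi\la+\sum_v\theta_v\,.
\]
Let $k_v=\omega_v/\sqrt3$, decreased by $b$ at an obtuse corner and increased by $b$ at an acute one. (In a model cell, $k_v$ is the area of the quadrilateral spanned by the center, by $v$, and by the feet of the perpendiculars from the center to the two sides at $v$.) Set
\[
e_v=\la\,\omega_v\frac\pi3-k_v\,,\qquad r_v=\theta_v+T_v+e_v\,.
\]
Since $A_0=6/\sqrt3$ and $a+1/\sqrt3=2\pi/9$, the last inequality becomes
\begin{equation}\label{master}
\Gamma\ge\Big(\frac23-\la\Big)\frac\pi3\,(n-6)+\sum_vr_v\,.
\end{equation}
The constants, rounded to five decimals, are as follows.
\[
\begin{array}{c|cc|cccc}
\la&c_1&c_h&e_{\rm inner}&e_{\rm wall}&e_{\rm obtuse}&e_{\rm acute}\\ \hline
19/30&0.04370&0.12750&0.08587&0.12881&0.23021&0.02741\\
2/3&0.06039&0.15110&0.12078&0.18117&0.26512&0.09723\\
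7/8&0.19150&0.31693&0.33895&0.50842&0.48329&0.53356
\end{array}
\]
Two relations are exact: $e_{\rm inner}=2c_1$ for $\la=2/3$, and $e_{\rm wall}=c_1+c_h$ for $\la=7/8$.

\medskip

\noindent{\it Step two}: We consider inner vertices and corners. At an inner vertex $r_v\ge e_{\rm inner}-2c_1$. For $\la=19/30$, $2/3$ and $7/8$, this is at least $-0.0016$, $0$ and $-0.0441$ respectively.

At a corner where neither wall is collapsed, (P3) shows that both half-angles equal $\omega_v\pi/6$. Since $E_h(\omega_v\pi/6)=-e_v/2<0$, we get $r_v=0$. If a wall is collapsed, then $r_v\ge c_1-c_h+e_v$. This is positive, except at an acute corner with $\la=19/30$, where it is at least $-0.057$.

For $\la=7/8$, every wall vertex has $r_v\ge T_v\ge-1/24$. This proves \eqref{Gc}. To obtain \eqref{Ga} and \eqref{Gb} it remains to show that wall vertices satisfy
\begin{equation}\label{wall}
r_v\ge6\,T_v^2\quad\mbox{if }\la=\frac23\,,\qquad\qquad r_v\ge-0.0016\quad\mbox{if }\la=\frac{19}{30}\,,
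\end{equation}
either individually or after summing over disjoint pairs. Note that $6\,T_v^2<0.0105$.

\medskip

\noindent{\it Step three}: We prove \eqref{wall} when neither side at $v$ is collapsed. Write $s=s_v$. If $s\le-1/5$, then
\[
r_v\ge e_{\rm wall}+\frac1{24}-c_1-c_h\,,
\]
which exceeds $0.011$ for $\la=2/3$ and $-0.001$ for $\la=19/30$.

Let now $s\ge-1/5$, and let $u$ and $u'$ be the half-angles at $v$ of the edge and of the wall. By (P3), $u+u'=\pi/2+s$ and $\sec u=h\sec u'$, so that
\[
\tan u=\frac{h+\sin s}{\cos s}\,,\qquad\tan u'=\frac{1+h\sin s}{h\cos s}\,.
\]
Both angles are positive and increase with $s$. At $s=1/5$ we have $E_1(u)<0.02<c_1$ and $E_h(u')<0$. By convexity no truncation occurs for $|s|\le1/5$, and in this range
\[
r_v=h\,(\sec s-1)+\frac78\,(\tan s-s)+\Big(\frac23-\la\Big)s\ \ge\ 0.37\,s^2+\Big(\frac23-\la\Big)s\,.
\]
Here we used $\sec s-1\ge s^2/2$ and $|\tan s-s|\le0.34\,|s|^3$. Since $6\,T_v^2\le0.27\,s^2$ and $0.37\,s^2+s/30>-0.001$, we obtain \eqref{wall}.

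For $s\ge0$ we have $E_1'(u)=E_h'(u')\ge7/8-\la>0$. Hence, for $s\ge1/5$, $\theta_v$ is non-decreasing in $s$ while $T_v$ is constant, and \eqref{wall} follows from the case $s=1/5$.

\medskip

\noindent{\it Step four}: We prove \eqref{wall} when a side at $v$ is collapsed. Assume first that $v$ is not an endpoint of a collapsed edge joining two wall vertices. If the edge at $v$ is collapsed, then $\theta_v\ge c_1-c_h\ge-2c_1$. If only the wall is collapsed, then again $\theta_v\ge-2c_1$. Thus
\[
r_v\ge e_{\rm wall}-2c_1-\frac1{24}\,,
\]
which exceeds $0.018$ for $\la=2/3$ and $-0.001$ for $\la=19/30$.

Finally, let a collapsed edge join two wall vertices $v$ and $v'$. It gives $0$ to both. If $T_v+T_{v'}\ge0$, then $r_v+r_{v'}\ge2(e_{\rm wall}-c_h)$. This exceeds $0.06$ for $\la=2/3$, and is positive for $\la=19/30$.

If $T_v+T_{v'}<0$, then $s_v+s_{v'}>0$. The total turning $\pi+s_v+s_{v'}$ from one wall to the other is a multiple of $\pi/3$, so it equals $4\pi/3$, $5\pi/3$ or $2\pi$. If neither wall is collapsed, (P3) shows that their half-angles are both $-\pi/3$, both $-\pi/6$, or opposite. In each case $\theta_v+\theta_{v'}\ge0$. If one of the walls is collapsed, then $\theta_v+\theta_{v'}\ge-c_1-c_h$. Hence
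\[
r_v+r_{v'}\ge2e_{\rm wall}-c_1-c_h-\frac1{12}\,.
\]
Again this exceeds $0.06$ for $\la=2/3$, and is positive for $\la=19/30$.
\end{proof}

\section{Proof of the boundary Hales inequality, part two}\label{sec two}

We now account for the curvature of the edges. We write $X=X(\g)$ and $\s=\s(\g)$, and denote by $L$ the unweighted length of $\g$.

\begin{lemma}\label{lem bulge}
Let $\g$ be a cell boundary with $A(\g)\ge A_0$, whose edges have length at most $A_0$. Assume that
\begin{equation}\label{fail}
X+\s<2A_0-D\qquad\mbox{for some }D\ge-0.55\,.
\end{equation}
\begin{enumerate}
\item[(i)] If $D\ge0$, then $L<10$. If $D\ge-0.3$, then $L<12$.
\item[(ii)] Assume that $\g$ meets at most two sides, and that $K^2\ge4wA(\Pi)$ for some $w>0$. Then $g=w-A_0+D$ satisfies
\[
\begin{array}{ll}
g<0.16\,D^2<0.045&\mbox{if }D\ge0\,,\\[2pt]
g<D^2/4&\mbox{if }-1/4\le D<0\,,\\[2pt]
g<0.16&\mbox{if }D<0\,.
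\end{array}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_i$, $\ell_i$ and $\alpha_i$ be the length of the $i$-th edge, the length of its chord, and the signed area between the two. Set $t=\max\{-\s,0\}$.

\medskip

\noindent{\it Step one}: We prove (i). By Dido's inequality $|\alpha_i|\le L_i^2/(2\pi)\le(\sqrt3/\pi)L_i$, so that
\[
X\ge\sum_iL_i\ge\frac{\pi\,t}{\sqrt3}\,.
\]
For $D\ge-0.3$, this and \eqref{fail} give $t<9$ and
\[
L=\frac Xh-\Big(\frac1h-1\Big)\sum_iL_i<8-\frac Dh+\frac78\,t\,.
\]
Reflect across its chord each edge with $\alpha_i<0$. The resulting closed curve $\bar\g$ has signed area at least $A_0+2t$, so $L^2\ge4\pi(A_0+2t)$.

The last two bounds give a quadratic inequality for $t$. If $D\ge0$ it excludes $2.2\le t\le12$, so that $t<2.2$ and $L<10$. If $D\ge-0.3$ it excludes $3.3\le t\le10$, so that $t<3.3$ and $L<12$.

\medskip

\noindent{\it Step two}: We bound $\s$ and $M=\max L_i$ under the assumptions of (ii). Let $W$ be the intersection of the closed unit disk with the half-planes $\{z\cdot\nu\le h\}$, where $\nu$ ranges over the normals to the walls of $\g$. At most two caps of area $\pi/6-\sqrt3/4$ are removed, so
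\[
|W|\ge\pi_*:=\frac{2\pi}3+\frac{\sqrt3}2=2.9604\ldots
\]
Applying \eqref{wulff} to $\bar\g$ we find
\begin{equation}\label{iso}
X\ge2\sqrt{\pi_*(A_0+2t)}\,.
\end{equation}
By \eqref{fail} and \eqref{iso}, $\s<0.53-D\le1.08$.

If $D\ge0$, the same two inequalities give $4\pi_*(A_0+2t)<(2A_0+t)^2$. This excludes $0.8\le t\le9$, so $t<0.8$ by step one. The function $2\sqrt{\pi_*(A_0+2t)}-t$ increases on $[0,0.8]$, and therefore
\[
D<2A_0-2\sqrt{\pi_*A_0}<0.53\,,\qquad0.16\,D^2<0.045\,.
\]

Let $\nu$ be the normal to the chord of a longest edge. The set $W\cap\{z\cdot\nu\le0\}$ has area at least $\pi_*-\pi/2$, and its support function vanishes at $\nu$. Applying \eqref{wulff} to $\Pi$ with this set gives $X-M\ge2\sqrt{(\pi_*-\pi/2)(A_0-\s)}$. Hence
\[
M<F(\s)-D\,,\qquad F(\s)=2A_0-\s-2\sqrt{(\pi_*-\pi/2)(A_0-\s)}\,.
\]
The function $F$ is convex and decreasing for $\s\le2$, with $F(0)<2.541$ and $F(-0.8)<2.861$. We conclude that
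\begin{equation}\label{M}
M\le2.541+0.4\,t-D\qquad\mbox{if }\s\ge-0.8\,.
\end{equation}

\medskip

\noindent{\it Step three}: We estimate the cost of bending. Parametrize the $i$-th edge by arc length as $(\xi(s),\zeta(s))$, with its chord on the first axis. Then $|\alpha_i|=|\int(\xi-\xi(L_i/2))\,\zeta'\,ds|$. Moreover, $|\xi(s)-\xi(L_i/2)|\le|s-L_i/2|$, and $\int(\zeta')^2=L_i-\int(\xi')^2\le L_i-\ell_i^2/L_i$. By the Cauchy--Schwarz inequality,
\[
12\,\alpha_i^2\le L_i^2\,(L_i^2-\ell_i^2)\,.
\]
Thus $L_i$ is at least the norm of the vector $(\ell_i,\sqrt{12}\,\alpha_i/M)$. Adding the walls and using the triangle inequality in $\R^2$, we get
\[
X^2\ge K^2+(1+\eta)\,\s^2\,,\qquad\eta=\frac{12}{M^2}-1\ge0\,.
\]
Now $K^2\ge4w(A_0-\s)$ and $w=A_0-D+g$. Comparing with $X^2<(2A_0-\s-D)^2$ and expanding, we obtain
\begin{equation}\label{quadratic}
4g\,(A_0-\s)<D^2-2D\s-\eta\,\s^2\,.
\end{equation}

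\medskip

\noindent{\it Step four}: We prove (ii). Recall that $A_0-\s>2.38$. If $D\s\ge0$, then \eqref{quadratic} gives $g<D^2/9$, which suffices.

Let $D>0$ and $\s=-t<0$. By \eqref{M} and the convexity of $12/M^2$, we have $\eta\ge0.858-1.47\,(0.4\,t-D)^+$. Since $t<0.8$,
\[
2Dt-\eta\,t^2\le\max\big\{2Dt-0.858\,t^2,\ 0.8\,Dt-0.378\,t^2\big\}\le1.17\,D^2\,.
\]
So $g<2.17\,D^2/(4A_0)<0.16\,D^2$.

Let $D<0<\s$. From \eqref{quadratic}, $|D|\le0.55$ and $\s\le1.08$ we get $g<0.16$. If $|D|\le1/4$, then \eqref{M} gives $\eta\ge0.54$. If moreover $g\ge D^2/4$, then \eqref{quadratic} would imply
\[
(A_0-1)\,D^2-2.25\,|D|\,\s+0.54\,\s^2<0\,.
\]
This is impossible, because the quadratic form on the left is positive definite.
\end{proof}

We shall also use the isoperimetric inequality for immersed polygons \cite[Theorem A.1]{CDM}: a closed polygon with $k$ sides, perimeter $P$ and signed area $A$ satisfies
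\begin{equation}\label{kgon}
P^2\ge4k\tan(\pi/k)\,A\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm cell}]
Let $\de_0=0.03$ if $n\le5$ or $\g$ meets at least three sides, and $\de_0=-0.004\,(q+2p)$ otherwise. With $D=\Delta(\g)-\de_0$, we have to prove that
\begin{equation}\label{goal}
X+\s\ge2m-D\,.
\end{equation}

If $\g$ meets three sides, then $L\ge10$. Indeed, either two of these sides are non-adjacent, or the container is a triangle of height at least $6$, in which every inscribed triangle has perimeter at least $6\sqrt3$. If in addition $p\ge1$, then $L\ge12$.

If $\g$ is the whole boundary of the container, then $\s=0$, $X\ge10h$ and $\Delta\ge-3b$, so \eqref{goal} holds. We exclude this case from now on. With $j=\nw/2$, the curve has $\nin+j$ edges and $j+p+q$ walls, and
\begin{equation}\label{Dlow}
\Delta\ge-6a+a\,\nin+\Big(3a-\frac1{12}\Big)j+(a+b)\,q+(2a-b)\,p\,.
\end{equation}
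In particular $\Delta\ge-4a$, and $D\ge-0.52$.

\medskip

\noindent{\it Step one}: We reduce to the case $m=A_0$. We first claim that $X\ge2|D|$ if $D<0$. This is clear if $\g$ meets three sides or two non-adjacent sides. Otherwise we use that $\Delta<0.03$.
\begin{itemize}
\item If $j=0$, there are at most six edges. So $4\pi m\le(6m)^2$.
\item If $j\ge1$, there are at most four edges, since otherwise \eqref{Dlow} gives $\Delta\ge a-1/12>0.03$. Apply \eqref{wulff} with the sector of the unit disk on which $z\cdot\nu\le0$ for every wall normal $\nu$. It has area at least $\pi/6$, so $2\pi m/3\le(4m)^2$.
\end{itemize}
In both cases $m\ge\pi/24$. As in \eqref{iso}, $X\ge2\sqrt{\pi_*m}>1.2$, which proves the claim.

Let $r=\sqrt{m/A_0}\le1$, and dilate $\g$ and the container by $1/r$. The container remains wide, and $D$ does not change. The new curve has area at least $A_0$ and edges of length at most $A_0$. If it satisfies \eqref{goal} with $m=A_0$, then
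\[
X+\s-2m=(1-r)X+r^2\Big(\frac Xr+\frac\s{r^2}-2A_0\Big)\ge(1-r)X-r^2D\ge-D\,,
\]
where the last inequality uses the claim when $D<0$.

From now on $m=A_0$. We assume \eqref{fail} and look for a contradiction.

\medskip

\noindent{\it Step two}: Suppose that $\g$ meets at least three sides. Then $j\ge1$ and $j+p+q\ge3$. If $p=0$, then \eqref{Dlow} gives $\Delta>0.07$, so $D>0$ and $L<10$ by Lemma \ref{lem bulge}(i). If $p\ge1$, then $\Delta>-0.26$, so $D>-0.3$ and $L<12$. Both conclusions are impossible.

In the remaining steps $\g$ meets at most two sides, so $p+q\le1$, and we contradict Lemma \ref{lem bulge}(ii). Unless otherwise stated, $w$ is given by Proposition \ref{prop polygon}, so that $g=\Gamma-\de_0$. We write $T=\sum_vT_v$.

\medskip

\noindent{\it Step three}: Suppose that $n=6$, or that $p=1$ and $7\le n\le8$. Then $\nw\le4$, and \eqref{Ga} gives $\Gamma\ge3T^2/2$. If $\nw=2$, it gives $\Gamma\ge3T^2$.
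\begin{itemize}
\item If there is no corner, then $D=T\ge-1/6$ and $g\ge3D^2/2$.
\item If $q=1$, then $\nw=2$, $g\ge0.004+3T^2$ and $0<D\le0.149+|T|$. By the Cauchy--Schwarz inequality,
\[
D^2\le\Big(\frac{0.149^2}{0.004}+\frac13\Big)g<6g\,.
\]
\item If $p=1$, then $g\ge0.008+3T^2/2$ and $|D|\le0.137+|T|$. In the same way $D^2<4g$. Also $D\ge-1/4$, because $\nw=2$ unless $n=8$.
\end{itemize}
Each case contradicts Lemma \ref{lem bulge}(ii).

\medskip

\noindent{\it Step four}: We treat the other cases with $n\ge7$, using \eqref{Gb}. Here $D\ge a(n-6)-b-n/36>-1/4$, so Lemma \ref{lem bulge}(ii) gives $g<0.045$ and $g<D^2/4$.
\begin{itemize}
\item If $p=0$ and $n\ge8$, then $g\ge(\pi/90)(n-6)-0.0016\,n>0.05$.
\item If $p=1$ and $n\ge9$, then $\nin+\nw\le n-3$, and
\[
g\ge\frac\pi{90}(n-6)-0.0016\,(n-3)-0.057+0.008>0.046\,.
\]
\item If $n=7$ and there is no corner, then $g>0.023$ and $|D|\le a+1/6<0.288$. So $g>D^2/4$.
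\item If $n=7$ and $q=1$, then $\nin+\nw\le5$, so that $g>0.0309$. Also $0<D\le a+b+1/6+0.004<0.436$. So $g>0.16\,D^2$.
\end{itemize}
Again each case is impossible.

\medskip

\noindent{\it Step five}: Suppose that $n=5$ and $p=0$. Then $|D|\le a+1/12+0.03<0.235$, so Lemma \ref{lem bulge}(ii) gives $g<0.014$.

If there are no walls, \eqref{kgon} allows us to take $w=5\tan(\pi/5)$, and then $g=w-A_0-a-0.03>0.017$. Otherwise $\nw=2$ and $\nin\le2$, and \eqref{Gc} gives
\[
g\ge\frac{5\pi}{72}-0.0882-\frac1{12}-0.03>0.016\,.
\]

\medskip

\noindent{\it Step six}: We are left with $n\le4$, or $n=5$ and $p=1$. Lemma \ref{lem bulge}(ii) gives $g<0.16$. The polygon $\Pi$ is either a quadrilateral without walls, or has at most three sides. In the first case we take $w=4$ by \eqref{kgon}, and find $g=4-A_0-2a-0.03>0.26$.

In the second case we can take $w=4.3$. This is clear if $\Pi$ has two sides, since then $A(\Pi)=0$. If $\Pi$ is a triangle, its walls make up at most $2/3$ of its perimeter, because two walls meet at an angle of at least $\pi/3$. By \eqref{kgon},
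\[
K^2\ge\Big(\frac{1+2h}3\Big)^2\,12\sqrt3\;|A(\Pi)|\ge4\cdot4.3\;|A(\Pi)|\,.
\]
Thus $g\ge4.3-A_0-0.52>0.3$. This last contradiction proves the theorem.
\end{proof}

\appendix

\section{The upper bound for an arbitrary number of chambers}\label{app}

We complete the proof of Theorem \ref{thm allN}. Assume that $0\in\Om$ and that the sides of $\Om$ are parallel to shortest vectors of $\Lambda$. Let $R=\sqrt{NA_0}$, and fix a small $\e>0$. In view of \eqref{lower}, it suffices to construct, for large $N$, an equal-area $N$-partition $\E$ of $R\,\Om$ with
\begin{equation}\label{upper}
2P(\E)+h\,P(R\,\Om)\le2NA_0+C\e R+C_\e\,.
\end{equation}
Here $C$ depends only on $\Om$, and $C_\e$ on $\Om$ and $\e$. The left-hand side is the sum of the weighted lengths of the chambers.

Choose a lattice polygon $Q$ such that each side of $\Om_Q$ lies within a bounded distance of the corresponding side of $R\,\Om$. Deform $R^{-1}\Om_Q$ into $\Om$ through polygons $\Om_t$, $t\in[0,1]$, by translating each side with a constant normal speed $v={\rm O}(1/R)$. Let $c_t=\frac1{2\pi}\int_{\pa\Om_t}v$.

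The function $v-c_t\,z\cdot\nu/|z|^2$ has zero mean on $\pa\Om_t$. It is therefore the tangential derivative of a continuous function that is smooth on each side. Since adjacent sides are transversal, this function extends to $f_t\in C_c^\infty(\R^2)$, depending smoothly on $t$, with $C^3$-norm ${\rm O}(1/R)$. The vector field
\[
c_t\,\frac z{|z|^2}+(\pa_2f_t,-\pa_1f_t)
\]
is divergence-free away from the origin, and has normal component $v$ on $\pa\Om_t$. Its flow, rescaled by $R$, gives an area-preserving embedding $\Phi$ of $\overline{\Om_Q}\setminus B_{\e R}(0)$ into $R\,\overline\Om$. This map takes $\pa\Om_Q$ onto $\pa(R\,\Om)$, and satisfies
\[
|D\Phi-{\rm Id}|\le\frac{C_\e}R\,,\qquad|D^2\Phi|\le\frac{C_\e}{R^2}\,.
\]

We take as chambers the images of the model cells $W(x)$ that have no corner and do not meet $B_{\e R}(0)$. They have area $A_0$. Each of the ${\rm O}(R)$ pentagons has an image of weighted length at most $2A_0+C_\e/R$.

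The first variation of the perimeter of a regular hexagon under a linear map is a multiple of the trace. Since $\det D\Phi=1$, the trace of $D\Phi-{\rm Id}$ has modulus at most $C_\e/R^2$. So each of the ${\rm O}(R^2)$ hexagons has an image of perimeter at most $2A_0+C_\e/R^2$.

The rest of $R\,\Om$ has area an integer multiple of $A_0$, and its boundary consists of a bounded number of curves of total length at most $C\e R$. Intersect it with the Voronoi tiling of $\Lambda$, and take the complete hexagons as further chambers. At most $C\e R$ pieces remain, of bounded diameter and of total perimeter at most $C\e R$. List them in any order, and group them into chambers of area $A_0$, cutting a piece along a line whenever a chamber is filled. This takes at most $C\e R$ cuts of bounded length, and \eqref{upper} follows. \qed

\end{document}
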